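# A SMOOTHNESS LOWER BOUND FOR STEIN VARIATIONAL GRADIENT DESCENT WITH REWEIGHTED RBF KERNEL ON GAUSSIAN TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stein Variational Gradient Descent (SVGD) with the reweighted kernel $p_*(x)^{-1/2}\tilde k_\sigma(x-y)p_*(y)^{-1/2}$ comes with a guarantee of linear KL convergence to a neighborhood of the target $p_*$, provided the evolving density $p_t$ stays log-smooth and warm. We examine this proviso in the continuous-time population limit. Take a Gaussian target in any dimension and an RBF kernel of small bandwidth $\sigma$. We prove that every trajectory which converges weakly to $p_*$, without eventually being equal to it, satisfies $\limsup_{t\to\infty}\|\nabla^2\ln p_t\|_\infty\ge c\sigma^{-2}$, where $c$ depends only on the condition number. In this setting, whenever the guarantee is nontrivial and its assumptions hold for all times, the algorithm was initialized at $p_*$. For finite horizons, we prove a polynomial KL lower bound under the same assumptions, for small bandwidths, any smooth log-Sobolev target, and initializations whose density ratio has Gaussian decay in some direction.

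## 1 INTRODUCTION

Bayesian inference needs samples from densities known only up to a constant. Both Langevin methods and variational inference can be viewed as minimizing the Kullback-Leibler (KL) divergence

$$H_{p_*}(p)=\int p(x)\ln\frac{p(x)}{p_*(x)}\,dx. \tag{1}$$

SVGD (Liu & Wang, 2016) does so with deterministic interacting particles, whose velocity is smoothed by a kernel. Its early analyses give weak convergence and rates in kernelized Stein discrepancy (Liu, 2017; Lu et al., 2019; Korba et al., 2020).

KL rates are harder to obtain. A linear rate follows from the Stein log-Sobolev inequality of Duncan et al. (2019). Carrillo et al. (2024) proved this inequality for weighted kernels whose Fourier transform decays quadratically. They also showed that, for Gaussian targets and the same weights, it fails for sufficiently smooth kernels. Analyses of smoother kernels therefore use extra information, such as an approximate gradient flow property (Fujisawa & Futami, 2025) or regularity of the trajectory. For Riesz kernels on the torus, Chizat et al. (2026) proved that Sobolev regularity persists for all time near the target, and deduced polynomial rates.

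Our starting point is *Local KL Convergence Rate for Stein Variational Gradient Descent with Reweighted Kernel* (Anonymous), cited below as [LKL]. It counters vanishing gradients in low-density areas with the kernel

$$k(x,y)=p_*(x)^{-1/2}\,\tilde k_\sigma(x-y)\,p_*(y)^{-1/2}. \tag{2}$$

It obtains linear convergence to a neighborhood of $p_*$, assuming that $\nabla^2\ln p_t$ and $p_t/p_*$ stay bounded. The natural improvement would derive these bounds from conditions on $p_0$, as on the torus. We show that for Gaussian targets and the RBF kernel this is impossible, in the parameter range of [LKL], for every $p_0\ne p_*$.

Our contributions are:

- For any Gaussian target and a small RBF bandwidth, every trajectory that converges weakly to $p_*$ and is not eventually equal to it develops a smoothness constant of order at least $\sigma^{-2}$ (Theorem 3.1). In this setting, the all-time bound of [LKL] can be improved to zero whenever it is nontrivial, because only the stationary trajectory meets its assumptions (Corollary 3.2).
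- For any smooth log-Sobolev target, a small bandwidth and a light-tailed initialization, smoothness and warmness on $[0,T]$ force a polynomial lower bound on the KL divergence. With fixed constants, these assumptions fail within a time that stays bounded as $\sigma\to0$ (Theorem 3.3).

The obstructions of Duncan et al. (2019) and Carrillo et al. (2024) concern functional inequalities over all densities, and leave room for well-behaved trajectories. Theorem 3.1 constrains each trajectory of the nonlinear equation. Appendix A summarizes the comparison.

## 2 PRELIMINARIES

This section defines the dynamics and recalls the guarantee that we study.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$, and $\|u\|_{C^1}=\|u\|_\infty+\|\nabla u\|_\infty$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Fourier transform is $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. We put $p_*=e^{-f_*}$, $p_t=e^{-f_t}$ and

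$$m=\sqrt{p_*},\qquad h_t=p_t/p_*,\qquad \ell_t=\ln h_t,\qquad g_t=m(h_t-1),\qquad \delta_t=\|g_t\|.$$

Thus $\delta_t^2$ is the chi-square divergence. Time subscripts are often dropped.

### 2.1 SVGD with a reweighted kernel

Let $\tilde k_\sigma=\sigma^{-d}\tilde k(\cdot/\sigma)$. For the *RBF kernel*, $\tilde k$ is the standard Gaussian density. For the *bump kernel*, it is the density proportional to $\exp(-1/(1-|z|^2))$ on the unit ball. A *trajectory* is a weakly continuous curve of probability densities solving, in the sense of distributions,

$$\partial_tp_t+\nabla\cdot(p_t\phi_t)=0,\qquad \phi_t(x)=\int\big[k(x,y)\nabla\ln p_*(y)+\nabla_yk(x,y)\big]p_t(y)\,dy. \tag{3}$$

We always assume that $f_*$ is $L_*$-smooth with $L_*\sigma^2\le1$. The bracket and its $x$-gradient then vanish as $|y|\to\infty$, locally uniformly in $x$. Hence $\phi$ and $\nabla\phi$ are continuous in $(t,x)$. Our results apply to any trajectory and do not need uniqueness.

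Let $Ku=\tilde k_\sigma*u$ and $Au=m\nabla(u/m)$, with formal adjoint $A^*W=-m^{-1}\nabla\cdot(mW)$. Then $Ag=m\nabla h$. When $f_t$ is $L$-smooth, integration by parts gives the first identity below. The second defines the dissipation whenever $Ag_t\in L^2$:

$$w_t:=m\phi_t=-KAg_t,\qquad \mathcal S_t:=\langle Ag_t,KAg_t\rangle. \tag{4}$$

### 2.2 The local KL guarantee

The assumptions of [LKL] are:

- **[A₁]** $p_*$ satisfies the $\mu$-log-Sobolev inequality, and $f_*$ is $L$-smooth.
- **[A₂]** $f_t$ is $L$-smooth.
- **[A₃]** $p_t$ is warm, meaning $h_t\le\beta$.

Its Theorem 3.1 also requires $\delta_0^2\le1/4$. Given $\epsilon>0$, it prescribes a bandwidth, which for the RBF kernel satisfies $\sigma\le\min\{1,\epsilon/(72L^2)\}$, and states that

$$H_{p_*}(p_t)\le\Big(H_{p_*}(p_0)-\frac{64\epsilon}{\mu}\Big)_+e^{-\mu t/16}+\frac{64\epsilon}{\mu}. \tag{5}$$

Our proofs do not rely on (5). They use the following facts, proved in Appendix B.1. Part (b) follows the kernel approximation idea of [LKL].

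**Proposition 2.1.** *Use either kernel. Suppose $L\sigma^2\le1/16$ and that [A₁] and [A₂] hold on a time interval.*

*(a) For densities with $L$-smooth potentials, weak convergence implies $C^1_{\rm loc}$ convergence of the potentials. The function $\ell$ is $C^1$ in $(t,x)$, and*

$$\partial_t\ell=-\nabla\cdot\phi+\phi\cdot(\nabla f_*-\nabla\ell). \tag{6}$$

*(b) If [A₃] also holds, then, with $C$ independent of $\sigma$ and $t$,*

$$\frac{d}{dt}H_{p_*}(p_t)=-\mathcal S_t\le-\mu H_{p_*}(p_t)+C\sigma^2. \tag{7}$$

*(c) For the RBF kernel, [A₁]–[A₃] on $[t_0,\infty)$ imply $H_{p_*}(p_t)\to0$.*

## 3 LOWER BOUNDS FOR REWEIGHTED SVGD

The trajectory assumptions can be imposed for all times or only up to a finite horizon. We treat the two readings in turn.

### 3.1 Assumptions imposed for all times

**Theorem 3.1.** *Let $p_*$ be Gaussian on $\mathbb R^d$ with $\mu I\preceq\nabla^2f_*\preceq L_*I$, and use the RBF kernel. Suppose a trajectory satisfies [A₂] for all $t\ge t_0$, where*

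$$(L+L_*)\,\sigma^2\le\frac{\mu}{16L_*}. \tag{8}$$

*If $p_t\to p_*$ weakly, and in particular if [A₃] holds for $t\ge t_0$, then $p_t=p_*$ for all $t\ge t_0$.*

*Consequently, every trajectory that converges weakly to $p_*$ and is not eventually equal to $p_*$ satisfies*

$$\limsup_{t\to\infty}\ \mathrm{Lip}(\nabla\ln p_t)\ \ge\ \frac{\mu}{16L_*\sigma^2}-L_*. \tag{9}$$

**Corollary 3.2.** *Let $p_*$ be Gaussian and use the RBF kernel. If the hypotheses of (5) hold for all $t\ge0$ and $64\epsilon/\mu<1/4$, then $p_t=p_*$ for all $t\ge0$.*

**Remark 1.** If $64\epsilon/\mu\ge1/4$, then (5) follows from monotonicity alone, since $H_{p_*}(p_0)\le\delta_0^2\le1/4$. The corollary therefore covers every informative choice of $\epsilon$. The bound (9) is independent of the dimension and needs no warmness assumption.

### 3.2 Assumptions imposed on a finite horizon

Call $p_0$ *light-tailed* if there are a unit vector $e$ and $a_0>0$ such that

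$$h_0(re)\le \exp(-a_0r^2)\quad\text{for all large }r. \tag{10}$$

For a Gaussian target, every warm Gaussian $p_0\ne p_*$ is light-tailed, because $\ell_0$ is a nonconstant quadratic polynomial bounded above. This includes the initializations in Figures 1, 3 and 4 of [LKL].

**Theorem 3.3.** *Let $p_*$ satisfy [A₁], let $p_0$ be light-tailed, and use the RBF or bump kernel. There are $\kappa,\sigma_0>0$, depending only on $p_*$, $p_0$ and $\tilde k$, with the following property. If $\sigma\le\sigma_0$, and [A₂] and [A₃] hold on $[0,T]$ with $1\le L\le1/(16\sigma^2)$, then*

$$H_{p_*}(p_t)\ge\big(2+L\beta(1+t)\big)^{-\kappa},\qquad 0\le t\le T. \tag{11}$$

*Moreover, for fixed $L,\beta$ there are $T_0,\sigma_1>0$ such that, for every $\sigma\le\sigma_1$, [A₂] and [A₃] cannot both hold throughout $[0,T_0]$.*

In this setting, reaching accuracy $\epsilon$ in time $O(\ln(1/\epsilon))$ requires $L\beta$ to grow at least like a positive power of $1/\epsilon$.

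## 4 WHY REWEIGHTING FORCES STATIONARITY

The proof of Theorem 3.1 has two parts. First, amplification in the tails upgrades weak convergence to uniform convergence of $h_t$, which gives $g_t$ Gaussian decay. Second, Gaussian decay in space is incompatible with the Gaussian decay of the kernel in frequency.

Throughout, [A₂] holds on $[t_0,\infty)$ and (8) is in force. After a rigid motion and a rescaling of space and time, we may assume

$$f_*(x)=\tfrac12x^\top Px+\text{const},\qquad P=\mathrm{diag}(P_i),\qquad \mu\le P_i\le L_*=1.$$

Then $\ell_t$ is $\Lambda$-smooth with $\Lambda=L+1$, and $\Lambda\sigma^2\le\mu/16$. Constants $C,c>0$ may depend on $d,P,L,\sigma$, but not on time or on the radii below.

### 4.1 Amplification in the tails

Let $\Theta=\mathrm{diag}(\theta_i)=(I+\sigma^2P/2)^{-1}$, and let $G$ be the density of $\mathcal N(0,\sigma^2\Theta)$. Put

$$U_t=G*h_t,\qquad c_\sigma=\sqrt{\det\Theta},\qquad q(x)=\tfrac14x^\top P(I-\Theta)x=\tfrac{\sigma^2}{8}x^\top P^2\Theta x.$$

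Completing the square gives

$$\tilde k_\sigma(x-y)\frac{m(y)}{m(x)}=c_\sigma e^{q(x)}G(\Theta x-y),\qquad \phi(x)=-c_\sigma e^{q(x)}(\nabla U)(\Theta x). \tag{12}$$

Substituting in (6),

$$\partial_t\ell(x)=c_\sigma e^{q(x)}\Big[\mathrm{tr}\big(\Theta(\nabla^2U)(\Theta x)\big)-\big(\tfrac12P(I+\Theta)x-\nabla\ell(x)\big)\cdot(\nabla U)(\Theta x)\Big]. \tag{13}$$

The density at $x$ is driven by $U$ at the inner point $\Theta x$, where the evolution is exponentially slower. Smoothness can survive only if the bracket almost vanishes. Define $E_\rho=\{x:|Px|\le\rho\}$ and $\nu=\sigma^4\mu/64$.

**Lemma 4.1.** *There is $\rho_*$ with the following property. Suppose $t\ge t_0$, $\rho\ge\rho_*$ and $|\ell_t|\le1$ on $E_\rho$. Then for each $y\in\partial E_\rho$ there is a vector $v$ such that*

$$v\cdot P^2y\ge\mu\rho^2/2,\qquad \big|\mathrm{tr}(\Theta\nabla^2U_t(y))-v\cdot\nabla U_t(y)\big|\le e^{-\nu\rho^2}.$$

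A maximum principle for this elliptic constraint transfers information from a bounded set to all of space.

**Lemma 4.2.** *If $t_j\ge t_0$ and $p_{t_j}\to p_*$ weakly, then $\|h_{t_j}-1\|_{C^1}\to0$. Moreover, $\|\nabla U_t\|_\infty\le C\delta_t^{\,c}$ whenever $t\ge t_0$ and $\|\ell_t\|_\infty\le1$.*

### 4.2 Gaussian decay against Gaussian smoothing

Equation (3) can be written as

$$\partial_tg=A^*(hw)=-A^*KAg+A^*\big((h-1)w\big). \tag{14}$$

Put $J_t=\|A^*w_t\|$.

**Lemma 4.3.** *There is $\eta_0\in(0,1/2]$ such that, on any time interval where $\|h-1\|_{C^1}\le\eta_0$,*

$$\|w\|\le CJ,\qquad \|\partial_tg\|\le2J,\qquad \tfrac{d}{dt}\mathcal S\le-J^2,\qquad J\le C\delta\ln(1/\delta).$$

For the next two lemmas we make the hypothesis that will be contradicted:

$$p_t\to p_*\text{ weakly, and }p_t\ne p_*\text{ for all }t\ge t_0. \tag{H}$$

By Lemmas 4.2 and 4.3, $\omega_t:=\sqrt{\mathcal S_t}$ eventually decreases to zero. It is positive because the Fourier transform of the kernel is positive. Define $R=R_t$ by $\omega=e^{-R^2}$. Factors such as $R^C$ and $e^{CR}$ are then $\omega^{-o(1)}$ as $t\to\infty$.

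**Lemma 4.4.** *Under (H), $\delta\le\omega^{1-o(1)}$.*

**Lemma 4.5.** *Under (H), there is $\alpha\in(0,1)$ such that $\int(1+|x|^2)|h-1||w|\,dx\le\omega^{1+\alpha}$ for all large $t$.*

By Lemma 4.4, the error must disappear quickly. By Lemma 4.5, the nonlinear term in (14) cannot help remove it. The linear term barely acts at frequencies of order $R$, so those frequencies must be almost absent. This contradicts spatial localization at scale $R$.

This last step is in the spirit of Hardy's uncertainty principle and its parabolic versions (Hardy, 1933; Escauriaza et al., 2015), although we do not invoke those theorems. Lemma 4.4 uses the Łojasiewicz finite-length argument (see Simon, 1983).

## 5 CONCLUSIONS

For Gaussian targets and the reweighted RBF kernel, the informative all-time version of the guarantee in [LKL] applies only to the stationary trajectory. For general smooth log-Sobolev targets, light-tailed initializations and small bandwidths, its assumptions with fixed constants fail in bounded time. These results do not say that the algorithm fails to converge. They show that, in these settings, a convergence proof must allow the regularity constants to deteriorate.

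We do not know whether the limit superior in (9) can be finite, or whether Theorem 3.1 extends to non-Gaussian targets. Time-dependent bandwidths are not treated here.

## REFERENCES

Anonymous. Local KL convergence rate for Stein variational gradient descent with reweighted kernel. Manuscript. [LKL]

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. A. Carrillo, J. Skrzeczkowski, and J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

A. Duncan, N. Nüsken, and L. Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894, 2019.

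L. Escauriaza, C. E. Kenig, G. Ponce, and L. Vega. Hardy uncertainty principle, convexity and parabolic evolutions. arXiv:1506.05670, 2015.

M. Fujisawa and F. Futami. On the convergence of SVGD in KL divergence via approximate gradient flow. *TMLR*, 2025.

G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8, 1933.

A. Korba, A. Salim, M. Arbel, G. Luise, and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

J. Lu, Y. Lu, and J. Nolen. Scaling limit of the Stein variational gradient descent: The mean field regime. *SIAM J. Math. Anal.*, 51, 2019.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

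L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.*, 118, 1983.

## A COMPARISON WITH EARLIER RESULTS

| Work | Setting | Conclusion |
|---|---|---|
| [LKL] | Kernel (2), log-Sobolev target | Local KL rate, with trajectory regularity assumed |
| Carrillo et al. (2024), Thm. 1.4 (F1) | Kernel (2), sufficiently smooth profile, Gaussian target | No inequality $\mathcal S\ge cH^a$, $a\ge1$, holds over all densities |
| Chizat et al. (2026) | Riesz kernel, torus, smooth data near the target | Sobolev regularity persists for all time |
| Theorem 3.1 | Kernel (2), RBF profile, Gaussian target | Persistent smoothness at level (8), with weak convergence, forces stationarity |

## B PROOFS OF THE AUXILIARY RESULTS

### B.1 Proof of Proposition 2.1

(a) Let $e^{-f}$ be a density with $f$ being $L$-smooth. Integrating the quadratic upper bound for $f$ around $x$ gives

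$$1\ge(2\pi/L)^{d/2}\exp\big(-f(x)+|\nabla f(x)|^2/(2L)\big).$$

Thus $f\ge-C$ and $|\nabla f|^2\le2Lf+C$. Along a weakly convergent sequence, tightness provides points in a fixed ball where $f\le C$. Arzelà–Ascoli now gives $C^1_{\rm loc}$ convergence. In particular, $p$ and $\nabla p$ are continuous in $(t,x)$. By (3), so is $\partial_tp$, and (6) follows.

(b) The function $\lambda=\ln(\beta/h)$ is nonnegative and $2L$-smooth. Hence $|\nabla\lambda|^2\le4L\lambda$, so $\sqrt\lambda$ is $\sqrt L$-Lipschitz. It follows that

$$\lambda(x+z)\ge\tfrac12\lambda(x)-L|z|^2,\qquad |\nabla h|+|\nabla^2h|\le C_d(1+L)\beta e^{-\lambda/2}\quad\text{a.e.} \tag{15}$$

Thus $Ag=m\nabla h$ is bounded in $H^1(\mathbb R^d)$, and $w$ is bounded in $L^2$. For a smooth cutoff $\chi$,

$$\frac d{dt}\int\chi\,p_*(h\ln h-h+1)=\int\chi\,w\cdot Ag+\int mh\ell\,w\cdot\nabla\chi.$$

Since $h\ell$ is bounded, integrating in time and letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ proves the identity in (7).

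The Fourier transform of $\tilde k_\sigma$ is at least $1-C\sigma^2|\xi|^2$, so $\mathcal S\ge\|Ag\|^2-C\sigma^2$. The log-Sobolev inequality implies the Poincaré inequality (Bakry et al., 2014). Therefore $\|Ag\|^2\ge\mu\delta^2\ge\mu H_{p_*}(p_t)$.

(c) By (b), $\mathcal S_{t_j}\to0$ along some $t_j\to\infty$. By (15), along a subsequence $h_{t_j}\to h_\infty$ in $C^1_{\rm loc}$ and $m\nabla h_{t_j}\to m\nabla h_\infty$ in $L^2$. Positivity of the Fourier transform of the kernel forces $\nabla h_\infty=0$. Dominated convergence gives $h_\infty=1$ and $H_{p_*}(p_{t_j})\to0$. Monotonicity completes the proof. □

### B.2 Proof of Lemma 4.1

Let $\rho\ge1$ and $D(x)=\mathrm{dist}(x,E_\rho)$. First consider any time $s\ge t_0$ at which $|\ell_s|\le2$ on $E_\rho$. Each point of $E_\rho$ lies in a translate of $E_1$ contained in $E_\rho$. Smoothness therefore gives $|\nabla\ell_s|\le C$ on $E_\rho$. Consequently, everywhere,

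$$|\nabla\ell_s|\le C+\Lambda D,\qquad |\ell_s|\le C+\Lambda D^2,\qquad |\nabla^jU_s|\le Ce^{2\Lambda D^2}\quad(j\le2). \tag{16}$$

The last bound uses $D(y+z)^2\le2D(y)^2+2|z|^2$ and $\Lambda\sigma^2\le1/16$.

The contraction $\Theta$ maps $E_\rho$ into itself, so $D(\Theta x)\le D(x)$. Also $q(x)\le\sigma^2|Px|^2/8$. By (13),

$$|\partial_s\ell_s(x)|+|\partial_sh_s(x)|\le C(1+|x|)\exp\big(\sigma^2|Px|^2/8+3\Lambda D(x)^2\big). \tag{17}$$

Convolving, for $y\in E_\rho$ and $j\le2$,

$$\begin{aligned}|\partial_s\nabla^jU_s(y)|&\le C\rho\int(1+|z|)^3\exp\Big(-\frac{|z|^2}{2\sigma^2}+3\Lambda|z|^2+\frac{\sigma^2}{8}(\rho+|z|)^2\Big)dz\\&\le C\rho\exp\big((\sigma^2/8+\nu/4)\rho^2\big).\end{aligned} \tag{18}$$

Here we used $3\Lambda+\sigma^2/8<1/(4\sigma^2)$ and

$$\frac{\sigma^2\rho|z|}{4}-\frac{|z|^2}{4\sigma^2}\le\frac{\sigma^6\rho^2}{16}\le\frac{\nu\rho^2}{4}.$$

Set $\tau=\exp(-(\sigma^2/8+2\nu)\rho^2)$. While $|\ell_s|\le2$ on $E_\rho$, (17) bounds its change there during $[t,t+\tau]$ by $C\rho e^{-2\nu\rho^2}$. This is less than one for large $\rho$. By continuity, (16)–(18) therefore hold on the whole interval. In particular,

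$$|\nabla^jU_s(y)-\nabla^jU_t(y)|\le C\rho e^{-7\nu\rho^2/4}\qquad(y\in E_\rho,\ t\le s\le t+\tau).$$

Now let $|Py|=\rho$ and $x=\Theta^{-1}y$. Then $D(x)\le|x-y|=\sigma^2\rho/2$, and

$$q(x)=\frac{\sigma^2}{8}\Big(\rho^2+\frac{\sigma^2}{2}y^\top P^3y\Big)\ge\Big(\frac{\sigma^2}{8}+4\nu\Big)\rho^2.$$

Integrate (13) at $x$ over $[t,t+\tau]$. The left side is $O(\rho^2)$ by (16). Divide by $c_\sigma\tau e^{q(x)}\ge c_\sigma e^{2\nu\rho^2}$ and replace $U_s$ by $U_t$. This yields

$$\big|\mathrm{tr}(\Theta\nabla^2U_t(y))-v\cdot\nabla U_t(y)\big|\le C\rho^2e^{-7\nu\rho^2/4},$$

where

$$v=Py+\frac{\sigma^2}{4}P^2y-\frac1\tau\int_t^{t+\tau}\nabla\ell_s(x)\,ds.$$

Finally, $|\nabla\ell_s(x)|\le C+\mu\rho/32$ and $|P^2y|\le\rho$. Hence $v\cdot P^2y\ge\mu\rho^2-\rho(C+\mu\rho/32)$. Both claims follow for large $\rho$. □

### B.3 Proof of Lemma 4.2

**Step 1: a maximum principle.** Suppose $|\ell_t|\le1$ on $E_{\rho_1}$, where $\rho_1\ge\rho_0\ge\rho_*$. By (16), $|U_t-1|\le C_0$ there. After enlarging $\rho_*$, we claim that on $E_{\rho_1}$

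$$|U_t(y)-1|\le\sup_{E_{\rho_0}}|U_t-1|+e^{-\nu\rho_0^2}+C_0e^{\mu(|Py|^2-\rho_1^2)/8}. \tag{19}$$

Let $\Psi(y)$ be the right side minus $e^{-\nu|Py|^2}$. Then $|U_t-1|\le\Psi$ on both boundaries of the shell $\rho_0<|Py|<\rho_1$.

At a point $y$ of the shell, put $\rho=|Py|$, take $v$ from Lemma 4.1, and let $\mathcal L=\mathrm{tr}(\Theta\nabla^2)-v\cdot\nabla$. At this point, for large $\rho_*$,

$$\mathcal Le^{\mu|Py|^2/8}\le\frac\mu8\Big(2d-\frac{\mu\rho^2}{2}\Big)e^{\mu\rho^2/8}\le0,$$

$$\mathcal L\big(-e^{-\nu|Py|^2}\big)\le\nu(2d-\mu\rho^2)e^{-\nu\rho^2}\le-2e^{-\nu\rho^2}.$$

Thus $\mathcal L(\pm(U_t-1)-\Psi)>0$ at $y$, so $y$ is not a local maximum of either function. This proves (19). No regularity of $v$ as a function of $y$ is needed.

**Step 2: deconvolution.** For every $\eta>0$ there is $\eta'>0$ with the following property. If $\ell$ is $\Lambda$-smooth, and $|\ell|\le1$ and $|G*e^\ell-1|\le\eta'$ on $y+E_1$, then $|\ell|+|\nabla\ell|\le\eta$ on $y+E_2$.

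Otherwise, translate to $y=0$ and take a $C^1_{\rm loc}$ limit $\ell_\infty\not\equiv0$ of counterexamples with $\eta'\to0$. The bound $e^\ell\le Ce^{\Lambda|x|^2}$ allows passage to the limit in the convolution. So $G*e^{\ell_\infty}=1$ on $E_1$, and everywhere by analyticity. This says that the two-sided Laplace transform of $G\cdot(e^{\ell_\infty}-1)$ vanishes. Hence $\ell_\infty\equiv0$, a contradiction.

**Step 3: uniform convergence.** By Proposition 2.1(a) and dominated convergence, $\ell_{t_j}\to0$ and $U_{t_j}\to1$ locally uniformly. Take $\eta'$ corresponding to $\eta=1/2$, and choose $\rho_0\ge\max(\rho_*,2)$ with $e^{-\nu\rho_0^2}+C_0e^{-\mu\rho_0/8}\le\eta'/2$. For large $j$, we have $|\ell_{t_j}|<1$ and $|U_{t_j}-1|\le\eta'/2$ on $E_{\rho_0}$.

Suppose $|\ell_{t_j}(y_1)|=1$ for some $y_1$, chosen with $\rho_1=|Py_1|$ minimal. Then (19) gives $|U_{t_j}-1|\le\eta'$ on $E_{\rho_1-1}$. Step 2 at $y=(1-2/\rho_1)y_1$ gives $|\ell_{t_j}(y_1)|\le1/2$, a contradiction. Hence $\|\ell_{t_j}\|_\infty\le1$.

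Whenever $\|\ell_t\|_\infty\le1$, we may let $\rho_1\to\infty$ in (19):

$$\|U_t-1\|_\infty\le\sup_{E_\rho}|U_t-1|+e^{-\nu\rho^2}\qquad(\rho\ge\rho_*). \tag{20}$$

Thus $\|U_{t_j}-1\|_\infty\to0$, and Step 2 proves the first claim.

For the second claim, (12) and $\|Kg\|_\infty\le C\delta$ give $|U-1|\le C\delta e^{C\rho^2}$ on $E_\rho$. For small $\delta$, take $\rho^2$ to be a small multiple of $\ln(1/\delta)$ in (20). This yields $\|U-1\|_\infty\le C\delta^{2c}$, which is trivial for larger $\delta$. Since $\nabla^2U$ is bounded, $\|\nabla U\|_\infty\le C\|U-1\|_\infty^{1/2}\le C\delta^c$. □

### B.4 Proof of Lemma 4.3

Let $n=c_\sigma me^q\propto\exp(-x^\top P\Theta x/4)$ and $\psi(x)=U(\Theta x)$. By (12),

$$w=-n\Theta^{-1}\nabla\psi,\qquad A^*w=n\,\mathcal G\psi,\qquad \mathcal G=\sum_i\theta_i^{-1}\Big(\partial_i^2-\frac{P_i(1+\theta_i)}{2}x_i\partial_i\Big).$$

All derivatives of $\psi$ are bounded. Together with $\partial_tg=hA^*w-\nabla h\cdot w$, this gives

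$$|g|,\ |Ag|\le m,\qquad |w|+|A^*w|+|\partial_tg|\le Ce^{-c|x|^2}. \tag{21}$$

Let $T_r$ be the Ornstein–Uhlenbeck semigroup generated by $\mathcal G$. Differentiating its Gaussian transition density and applying Cauchy–Schwarz gives $|\nabla T_ru|^2\le Cr^{-1}e^{-cr}T_r(u^2)$.

Start the associated process from the density proportional to $n^2$. Its coordinates remain independent centered Gaussians, with precisions between $P_i\theta_i$ and the larger value $P_i(1+\theta_i)/2$. Its density is therefore always at most $Cn^2$, so $\int n^2T_r(u^2)\le C\int n^2u^2$. From $\nabla\psi=-\int_0^\infty\nabla T_r\mathcal G\psi\,dr$ we conclude that

$$\|w\|\le C\int_0^\infty r^{-1/2}e^{-cr/2}\,dr\ \|n\mathcal G\psi\|\le CJ.$$

For small $\eta_0$ it follows that $\|\partial_tg-A^*w\|\le\eta_0(J+\|w\|)\le J/2$. Hence $\|\partial_tg\|\le2J$.

The operator $A^*KA$ has a symmetric integral kernel bounded by $C(1+|y|^2)e^{-c|x-y|^2}$. By (21), we may differentiate $\mathcal S=\langle g,A^*KAg\rangle$, obtaining

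$$\tfrac d{dt}\mathcal S=-2\langle\partial_tg,A^*w\rangle\le-J^2.$$

The kernel bound also gives $J\le C\|(1+|x|^2)g\|$. Splitting at $|x|^2=C\ln(1/\delta)$ and using $|g|\le m$ proves the last inequality. □

### B.5 A lemma on subharmonic functions

We use the maximum principle and the sub-mean-value inequality for subharmonic functions (Ransford, 1995). Recall that $\ln|F|$ is subharmonic when $F:\mathbb C\to\mathbb C^d$ is entire.

**Lemma B.1.** *Let $u_j$ be subharmonic on $\mathbb C$, and fix $b,c>0$ and $0<a\le1/2$. Then $\limsup_ju_j(0)<0$ under either set of conditions below, where each $o(1)$ is uniform.*

*(i) $u_j(z)\le b|\mathrm{Im}\,z|+o(1)$ for $|z|\le1$, and $u_j(x)\le-cx+o(1)$ for $x\in[0,a]$.*

*(ii) $u_j(z)\le b|z|^2+o(1)$ for $|z|\le1$; $u_j\le o(1)$ on the rectangle $0\le\mathrm{Re}\,z\le1$, $|\mathrm{Im}\,z|\le1$; and $u_j\le-c$ on $[1-a,1]$.*

*Proof.* (i) The Poisson kernel of the upper half-disc of radius $a$, at a point $x$ of its diameter, is

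$$\frac{\mathrm{Im}\,z}{\pi}\Big(\frac1{|z-x|^2}-\frac{a^2}{|a^2-xz|^2}\Big).$$

For $|z|=r\le a/2$, the integral of $x$ times the bracket over $[0,a]$ is at least $\frac14\ln(a/r)-2$. Apply the maximum principle to $u_j-b\,\mathrm{Im}\,z$, and argue likewise in the lower half-disc. On $|z|=r$ this gives

$$u_j(z)\le|\mathrm{Im}\,z|\Big(b+\frac{2c}{\pi}-\frac{c}{4\pi}\ln\frac ar\Big)+o(1).$$

Fix $r$ so small that the last bracket is negative, and average over the circle.

(ii) Let $\varpi$ be the harmonic measure of $[1-a,1]$ in the rectangle slit along that segment. Then $u_j\le-c\varpi+o(1)$ there. The function $\varpi$ is positive and vanishes on the left side. By reflection and Hopf's lemma, $\varpi(z)\ge c'\mathrm{Re}\,z$ near zero for some $c'>0$. Averaging over a small circle gives $u_j(0)\le-cc'r/\pi+br^2+o(1)$. Fix $r$ small. □

### B.6 Proof of Lemma 4.4

Put $\vartheta=\min\{1,\liminf_{t\to\infty}\ln\delta/\ln\omega\}\in[0,1]$, so that $\delta\le\omega^{\vartheta-o(1)}$. We must show that $\vartheta=1$.

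**Step 1: two Fourier estimates.** By (21), the function

$$F_t(\zeta)=\widehat{Ag_t}(\zeta)=\int e^{-i\zeta\cdot x}\big(i\zeta+\tfrac12Px\big)g_t(x)\,dx$$

is entire. Split the integral at $|x|=bR$, with $b$ a large constant. Use Cauchy–Schwarz inside and $|g|\le m$ outside. Uniformly for $|\mathrm{Im}\,\zeta|\le R$ and $|\zeta|=O(R)$, we obtain

$$|F_t(\zeta)|\le\omega^{\vartheta-o(1)}e^{bR|\mathrm{Im}\,\zeta|}. \tag{22}$$

By Plancherel's theorem,

$$\omega^2=(2\pi)^{-d}\int e^{-\sigma^2|\xi|^2/2}|F_t(\xi)|^2\,d\xi.$$

Since $F_t$ is uniformly bounded on $\mathbb R^d$, the region $\sigma^2|\xi|^2/2\ge3R^2$ contributes $o(\omega^2)$. Hence there is a real $\xi_t=O(R)$ with

$$|F_t(\xi_t)|\ge\omega^{1-r_t/2+o(1)},\qquad r_t:=\frac{\sigma^2|\xi_t|^2}{2R^2}\le2-2\vartheta+o(1). \tag{23}$$

The last inequality follows by comparison with (22).

**Step 2: a lower bound on $J$.** Suppose $\vartheta<1$. We claim that, for some $\gamma>0$, we have $J\ge\omega^{2-\vartheta-\gamma}$ at all large times.

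Otherwise $J\le\omega^{2-\vartheta-o(1)}$ along a sequence $t\to\infty$. Lemma 4.3 and (21) give

$$\|w\|_{L^1}\le CR^{d/2}\|w\|+\omega^3\le\omega^{2-\vartheta-o(1)}.$$

As $\hat w=-e^{-\sigma^2|\xi|^2/2}F_t$, along this sequence

$$|F_t(\xi)|\le\omega^{2-\vartheta-o(1)}e^{\sigma^2|\xi|^2/2}\qquad(\xi\in\mathbb R^d). \tag{24}$$

Comparing (24) with (23) gives $r_t\ge2-2\vartheta-o(1)$. Therefore

$$|\xi_t|/R\to s_*:=2\sqrt{1-\vartheta}/\sigma>0,\qquad |F_t(\xi_t)|\ge\omega^{\vartheta+o(1)}.$$

Define

$$u_t(z)=\vartheta+R^{-2}\ln\big|F_t(\xi_t-Rz\,\xi_t/|\xi_t|)\big|.$$

Then $u_t(0)\ge-o(1)$, and (22) gives $u_t(z)\le b|\mathrm{Im}\,z|+o(1)$ on the unit disc. For $0\le x\le\min(1/2,s_*)$, (24) gives

$$u_t(x)\le\frac{\sigma^2}{2}\big((s_*-x)^2-s_*^2\big)+o(1)\le-\frac{\sigma^2s_*}{2}x+o(1).$$

This contradicts Lemma B.1(i) and proves the claim.

**Step 3: finite length.** Since $g_t\to0$ in $L^2$, Lemma 4.3 and the claim imply

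$$\delta_t\le2\int_t^\infty J_s\,ds\le2\int_t^\infty\frac{-\frac d{ds}\omega_s^2}{J_s}\,ds\le C\omega_t^{\vartheta+\gamma}.$$

This contradicts the definition of $\vartheta<1$. □

### B.7 Proof of Lemma 4.5

By the Gaussian decay of $w$, it suffices to prove that $\sup_x|h-1||w|\le\omega^{1+2\alpha}$ at all large times, for some $\alpha\in(0,1)$. Suppose this fails. Along a sequence $t\to\infty$ there are then points $x_t$ with

$$|h(x_t)-1|\,|w(x_t)|\ge\omega^{1+o(1)}.$$

Cauchy–Schwarz in frequency gives $\|w\|_\infty\le C\omega$. Hence

$$|w(x_t)|\ge\omega^{1+o(1)},\qquad \eta_t:=|h(x_t)-1|\ge\omega^{o(1)}.$$

The first bound and (21) imply $|x_t|\le CR$. Since $h$ is $1$-Lipschitz, $|h-1|\ge\eta_t/2$ on the ball of radius $\eta_t/2$ around $x_t$. Thus $\delta\ge c\,m(x_t)e^{-CR}\eta_t^{1+d/2}$. By Lemma 4.4,

$$m(x_t)\le\omega^{1-o(1)}. \tag{25}$$

Consider the entire function

$$\Phi_t(z)=\int\tilde k_\sigma(y)\,e^{zPx_t\cdot y/2}(Ag)(x_t+y)\,dy,\qquad \Phi_t(0)=-w(x_t).$$

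For $|z|\le2$, integration by parts gives $|\Phi_t(z)|\le C\mathcal M(\mathrm{Re}\,z)$, where

$$\mathcal M(r)=\int(R+|y|)\,\tilde k_\sigma(y)\,e^{rPx_t\cdot y/2}|g(x_t+y)|\,dy.$$

We record three bounds.

First, Cauchy–Schwarz and Lemma 4.4 give $\mathcal M(r)\le\omega^{1-o(1)}e^{Cr^2R^2}$ for $|r|\le2$.

Second, we have

$$m(x_t+y)=m(x_t)\exp\big(-Px_t\cdot y/2-y^\top Py/4\big).$$

Together with $|g|\le m$, this gives $\mathcal M(1)\le CR\,m(x_t)$. By (25) and convexity of $\mathcal M$, we get $\mathcal M\le\omega^{1-o(1)}$ on $[0,1]$.

Third, for real $z$, put $\xi=(z-1)Px_t/2$. Using $Ag=m\nabla h$ and completing the square,

$$\Phi_t(z)=c_\sigma m(x_t)\,e^{\sigma^2\xi^\top\Theta\xi/2}\,(\nabla U)(x_t+\sigma^2\Theta\xi).$$

Lemmas 4.2 and 4.4, with (25), give $|\Phi_t|\le\omega^{1+c-Ca^2-o(1)}$ on $[1-a,1]$.

For a small fixed $a$, these bounds show that $u_t=1+R^{-2}\ln|\Phi_t|$ satisfies the conditions of Lemma B.1(ii). But $u_t(0)\ge-o(1)$, a contradiction. □

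## C PROOFS OF THE MAIN RESULTS IN SECTION 3

### C.1 Proof of Theorem 3.1

Under [A₃], weak convergence follows from Proposition 2.1(c), applied with $\max(L,L_*)$, and Pinsker's inequality. We therefore assume weak convergence.

**Step 1: reduction to (H).** The set $\{t\ge t_0:p_t=p_*\}$ is closed by weak continuity. Near any of its points, Lemma 4.2 gives $\|h-1\|_{C^1}\le\eta_0$. Lemma 4.3 then gives $|\frac{d}{dt}\delta|\le C\delta\ln(1/\delta)$ almost everywhere. Since $\int_0^{1/2}dr/(r\ln(1/r))=\infty$, the function $\delta$ vanishes throughout that neighborhood. The set is thus also open in $[t_0,\infty)$. It remains to show that it is nonempty, that is, to contradict (H).

**Step 2: the error decays over a short interval.** Assume (H). Fix a large $t$, and write $\omega=\omega_t$ and $R=R_t$. Define $t'>t$ by $\omega_{t'}=\omega^2$.

We have $\mathcal S_s=-\langle g_s,A^*w_s\rangle\le\delta_sJ_s$, so Lemma 4.4 gives $J_s\ge\omega_s^{1+o(1)}$. By Lemma 4.3, $-\frac d{ds}\ln\mathcal S_s\ge\omega^{o(1)}$ uniformly on $[t,t']$. The total decrease of $\ln\mathcal S$ on this interval is $2R^2$. Hence

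$$t'-t\le\omega^{-o(1)}. \tag{26}$$

**Step 3: frequencies of order $R$ are almost absent.** Fix $\eta\in(0,1/4)$. With $F_s=\widehat{Ag_s}$, set

$$\Omega=\{\xi\in\mathbb R^d:\eta R\le|\xi|\le2R\},\qquad Y=\sup_{s\in[t,t'],\ \xi\in\Omega}|F_s(\xi)|.$$

Since $|Ag_s|\le m$, each derivative of $F_s$ is bounded on $\mathbb R^d$, uniformly in $s$. For large $R$, the set $\Omega$ is a union of closed unit balls. Interpolating between the $C^0$ and $C^N$ norms on these balls gives, for every fixed $N>2$,

$$|\nabla^jF_s|\le C_NY^{1-2/N}\quad\text{on }\Omega\qquad(j\le2).$$

Apply $A$ to (14) and take Fourier transforms. The entries of $AA^*$ are polynomials of degree two in $x$ and $\nabla$. By Lemma 4.5 and $\omega_s\le\omega$, on $[t,t']\times\Omega$ we get

$$|\partial_sF_s|\le C_NR^2\,\omega^{\sigma^2\eta^2/2}\,Y^{1-2/N}+CR^2\omega^{1+\alpha}.$$

Also $|F_{t'}|\le\omega^{2-o(1)}$ on $\Omega$, by (22) at time $t'$ with $\vartheta=1$. Integrating backward from $t'$ and using (26),

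$$Y\le\omega^{1+\alpha-o(1)}+\omega^{\sigma^2\eta^2/2-o(1)}Y^{1-2/N}.$$

If the second term is the larger one, then $Y\le\omega^{N\sigma^2\eta^2/4-o(1)}$. Choose $N$ with $N\sigma^2\eta^2/4\ge2$. In either case,

$$\sup_{\eta R\le|\xi|\le2R}|F_t(\xi)|\le\omega^{1+\alpha-o(1)}. \tag{27}$$

The exponent $\alpha$ does not depend on $\eta$.

**Step 4: contradiction.** With $\vartheta=1$, (23) provides $\xi_t=o(R)$ such that $|F_t(\xi_t)|\ge\omega^{1+o(1)}$. Fix a unit vector $e$ and put

$$u_t(z)=1+R^{-2}\ln|F_t(\xi_t+Rze)|.$$

Then $u_t(0)\ge-o(1)$, and (22) gives $u_t(z)\le b|\mathrm{Im}\,z|+o(1)$ on the unit disc. In particular, $u_t\le o(1)$ on $[0,2\eta]$. By (27), $u_t\le-\alpha+o(1)$ on $[2\eta,1]$. Therefore

$$\limsup_{t\to\infty}\ \sup_{0\le x\le1}\big(u_t(x)+\alpha x\big)\le2\alpha\eta.$$

As $\eta$ is arbitrary, $u_t(x)\le-\alpha x+o(1)$ uniformly on $[0,1]$. This contradicts Lemma B.1(i) and proves the first assertion.

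If (9) failed, then [A₂] would hold from some time onward with an $L$ satisfying (8). The trajectory would then eventually equal $p_*$. □

### C.2 Proof of Corollary 3.2

For a Gaussian target, [A₁] implies $\mu I\preceq\nabla^2f_*\preceq LI$. The prescribed bandwidth satisfies

$$L^2\sigma^2\le L^2\sigma\le\epsilon/72<\mu/32.$$

This is (8) with $L_*=L$. Apply Theorem 3.1 with $t_0=0$. □

### C.3 Proof of Theorem 3.3

Until the last paragraph, constants depend only on $p_*$, $p_0$ and $\tilde k$. Let $Z$ have density $\tilde k$. By (4),

$$\phi(x)=-\mathbb E\Big[\frac{m(x+\sigma Z)}{m(x)}\nabla h(x+\sigma Z)\Big].$$

Smoothness of $f_*$ and Young's inequality bound the ratio by

$$\exp\big(\sigma^2|\nabla f_*(x)|^2/2+|Z|^2/8+|Z|^2/64\big).$$

Its logarithmic gradient in $x$ is at most $C|Z|$. With $\lambda=\ln(\beta/h)$, (15) gives

$$\big(|\nabla h|+|\nabla^2h|\big)(x+\sigma Z)\le CL\beta\,e^{-\lambda(x)/4}e^{|Z|^2/32}.$$

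Taking expectations,

$$|\phi(x)|+|\nabla\cdot\phi(x)|\le CL\beta\,e^{C\sigma^2|x|^2}e^{-\lambda(x)/4}.$$

Insert this in (6), and use $|\nabla\ell|\le2\sqrt{L\lambda}$ and $h^{-1/5}\le e^{\lambda/5}$. We obtain

$$\big|\partial_th_t(x)^{-1/5}\big|\le CL^{3/2}\beta\,(1+|x|)\,e^{C\sigma^2|x|^2}. \tag{28}$$

Choose $\sigma_0$ so that $C\sigma_0^2\le a_0/10$. By (10) and (28), for large $r$,

$$h_t(re)^{-1/5}\ge \exp(a_0r^2/5)-CL^{3/2}\beta t\,(1+r)\exp(a_0r^2/10).$$

Put $B=2+L\beta(1+t)$ and $r^2=C_1\ln B$. If $C_1$ is large, the right side is at least $2$, so $h_t(re)\le1/32$. By (15), $h_t\le1/2$ on a ball of radius $c/(L\beta)$ around $re$. Since $h\ln h-h+1\ge0$ and $f_*(x)\le C(1+|x|^2)$,

$$H_{p_*}(p_t)=\int p_*(h\ln h-h+1)\ge c\,(L\beta)^{-d}e^{-C(1+r^2)}\ge B^{-\kappa}$$

for a suitable $\kappa$. This proves (11).

Finally, fix $L$ and $\beta$. Inequality (7) gives

$$H_{p_*}(p_t)\le e^{-\mu t}\ln\beta+C_{L,\beta}\,\sigma^2.$$

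Choose $T_0$ so that the first term at $t=T_0$ is less than half the right side of (11). Then choose $\sigma_1\le\min\{\sigma_0,(16L)^{-1/2}\}$ so that the second term is also less than that half. If [A₂] and [A₃] held on $[0,T_0]$ for some $\sigma\le\sigma_1$, the two bounds would contradict each other. □
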